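# Minimum Kernel Risk-Sensitive Loss Estimation: Sharp Worst-Case Error and the Optimal Factor of Two under Bounded Noise with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—The robustness bound of Chen et al. for the minimum kernel risk-sensitive loss (MKRSL) solution concerns a single unknown weight. We treat any number $m$ of weights and compare the solution with the best of all estimators. The noise has a known bound, except at an unknown number of arbitrary outliers. For $N$ samples, we determine asymptotically the largest ratio of the worst-case MKRSL error to the minimax error, for the best data-independent bandwidth and uniformly in the risk-sensitive parameter $\lambda$. The ratio is asymptotic to $\sqrt{N\log N}$ for correntropy and to $1+\sqrt{1+1/b}$ for $\lambda=N^b$. It tends to $2$ as $\lambda\to\infty$, and no estimator that is not told the number of outliers can guarantee less than $2$. We also give bounds for FIR systems with i.i.d. sub-Gaussian input when $N/(m\log 2m)\to\infty$. For Gaussian input in this regime, fixed bandwidth and outlier fraction $e^{-\gamma\lambda}$, we find the exact leading term of the worst-case error as $\lambda\to\infty$.

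## I. INTRODUCTION

Cost functions built from a Gaussian kernel are a standard remedy for impulsive noise in signal processing. The best known is correntropy [2], which leads to the *maximum correntropy criterion* (MCC). Chen et al. [1] introduced the *kernel risk-sensitive loss* (KRSL), which has an extra parameter $\lambda$ and reduces to the correntropic loss as $\lambda\to0$. Their robustness theorem [1, Theorem 2] bounds the error of the minimizer for one unknown weight, when most noise samples are small and the corresponding inputs stay away from zero. They left open the vector case and the choice of parameters.

Similar scalar bounds were obtained for errors-in-variables models [3] and multi-kernel correntropy [4]. Bako [5] bounded the MCC error in the vector case through an angular richness measure of the inputs. Breakdown points and maximum bias of M-estimators have a long history [6], [7]. In bounded-error estimation, it is classical that a parameter consistent with the data is optimal within a factor of two [8], and one may handle outliers by minimizing the number of violated bounds [9]. Xu, Bai and Cho [10] analyzed $\ell_1$ minimization for FIR systems of fixed length. To our knowledge, these works do not determine how close the MKRSL solution is to the best possible estimator, or what $\lambda$ gains over correntropy.

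This paper answers both questions when the bound on the small noise samples is known. For arbitrary inputs, we find the asymptotically exact ratio to the minimax error as a function of $\lambda$, and show that its limit $2$ is optimal when the number of outliers is unknown (Theorem 2). For i.i.d. sub-Gaussian FIR inputs with $N/(m\log 2m)\to\infty$, we obtain a bound with constant close to $2$ in which $\lambda$ need not grow with $N$ or $m$ (Theorem 3). For Gaussian inputs and rare outliers, we find exact leading constants (Theorems 4 and 5). The MKRSL results concern global minimizers, as does [1, Theorem 2].

Section II gives definitions and basic properties. Section III presents the robustness results, Section IV discusses the choice of parameters, and Section V concludes. Longer proofs are in the appendices.

## II. KERNEL RISK-SENSITIVE LOSS AND WORST-CASE ERROR

### A. Background

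Consider
$$d(i)=W_0^TX(i)+v(i),\qquad i=1,\dots,N,$$
with $W_0,X(i)\in\mathbb R^m$. Fix $\varepsilon>0$, and call sample $i$ an *outlier* if $|v(i)|>\varepsilon$. With $\kappa(e)=\exp(-e^2/2\sigma^2)$, put
$$\ell(e)=\frac{\exp(\lambda(1-\kappa(e)))-1}{\exp(\lambda)-1},\qquad J(W)=\sum_{i=1}^N\ell\big(d(i)-W^TX(i)\big).$$
This cost is an increasing affine function of the empirical KRSL, so its global minimizers are the MKRSL solutions. For $\lambda=0$ we set $\ell=1-\kappa$, which gives the MCC.

In this notation, [1, Theorem 2] reads as follows. Let $m=1$, let there be $K$ outliers with $0<K<N/2$, and let $|X(i)|\ge c$ on the other samples. If $\ell(\tau)=\ell(\varepsilon)+K/(N-K)$ has a solution $\tau>0$, then
$$|W_{MKRSL}-W_0|\le(\varepsilon+\tau)/c.\tag{1}$$

### B. Worst-Case Error

An *estimator* $\hat W$ is any function of the data, and may depend on $\varepsilon$. For given inputs, let $\mathcal E_K(\hat W)$ be the supremum of the Euclidean error $\|\hat W-W_0\|$ over all $W_0$ and all noise sequences with at most $K$ outliers. For the MKRSL we write $\mathcal E_K(\lambda,\sigma)$, and the supremum also runs over all minimizers. The *minimax error* is
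$$\mathcal E_K^*=\inf_{\hat W}\mathcal E_K(\hat W).$$
Here the estimator may be tailored to $K$.

Let $q_k$ be the minimum, over unit vectors $u$, of the $(k+1)$-th largest of the numbers $|u^TX(i)|$. Set $q_k=0$ for $k\ge N$, and $1/0=\infty$.

### C. Properties

*Property 1:* The loss $\ell$ is even and increases strictly from $0$ to $1$ on $[0,\infty)$. Its inverse is $\ell^{-1}(z)=\sigma\sqrt{2G(z)}$, where
$$G=-\log(1-F),\qquad F(z)=\lambda^{-1}\log\big(1+z(e^\lambda-1)\big),\tag{2}$$
and $F(z)=z$ for $\lambda=0$. For fixed $z\in(0,1)$, $G(z)\sim\log\lambda$ as $\lambda\to\infty$. Moreover,
$$e^{-\lambda\kappa(t)}-e^{-\lambda}\le\ell(t)\le e^{-\lambda\kappa(t)},\qquad \ell(st)\le e^\lambda s^2\ell(t)\quad(s\ge1),\tag{3}$$
and $J$ attains its minimum.

*Proof:* Direct inversion gives (2), and $\lambda(1-F(z))\to\log(1/z)$. The first part of (3) follows from $\ell=(e^{-\lambda\kappa}-e^{-\lambda})/(1-e^{-\lambda})$. The second follows from $1-\kappa(st)\le s^2(1-\kappa(t))$ and $\lambda y\le e^{\lambda y}-1\le\lambda ye^\lambda$ for $y\in[0,1]$.

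Take a minimizing sequence along which each residual converges in $[-\infty,\infty]$. Some $W$ attains all the finite limits, since the range of a linear map is closed. The other samples have loss below $1$ at $W$, so $W$ is a minimizer. ∎

*Property 2:* Every estimator satisfies $\mathcal E_K(\hat W)+\mathcal E_{K'}(\hat W)\ge2\varepsilon/q_{K+K'}$.

*Proof:* Let $u$ attain $q_{K+K'}$, and put $\Delta=2\varepsilon u/q_{K+K'}$. If $q_{K+K'}=0$, take an arbitrarily large multiple of $u$. At most $K+K'$ samples have $|\Delta^TX(i)|>2\varepsilon$. Split them into sets of sizes at most $K$ and $K'$. Let $d(i)=\Delta^TX(i)$ on the first set, $d(i)=0$ on the second, and $d(i)=\Delta^TX(i)/2$ elsewhere. These data arise from $W_0=0$ with at most $K$ outliers, and from $W_0=\Delta$ with at most $K'$ outliers. Apply the triangle inequality. ∎

*Property 3:* It holds that
$$\frac{\varepsilon}{q_{2K}}\le\mathcal E_K^*\le\sqrt{\frac{2m}{m+1}}\,\frac{\varepsilon}{q_{2K}}.$$

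*Proof:* Property 2 gives the lower bound. If two weight vectors explain the data with at most $K$ outliers each, their outputs differ by more than $2\varepsilon$ on at most $2K$ samples. The set of such vectors thus has diameter $D\le2\varepsilon/q_{2K}$. By Jung's theorem it lies in a ball of radius $D\sqrt{m/(2m+2)}$. Use the center as the estimate. ∎

## III. ROBUSTNESS ANALYSIS

### A. Arbitrary Inputs

We begin by extending the cost comparison of [1].

*Theorem 1:* Let $0\le K<N$. If an integer $r\ge1$ and a number $\tau>0$ satisfy $r\ell(\tau)\ge K+(N-K)\ell(\varepsilon)$, then
$$\mathcal E_K(\lambda,\sigma)\le\frac{\varepsilon+\tau}{q_{K+r-1}}.$$

*Proof:* We have $J(W_0)\le K+(N-K)\ell(\varepsilon)$. If $\|W-W_0\|$ exceeds the bound, at least $K+r$ samples have $|(W-W_0)^TX(i)|>\varepsilon+\tau$. At least $r$ of them are not outliers, and their residuals at $W$ exceed $\tau$ in magnitude. Hence $J(W)>r\ell(\tau)\ge J(W_0)$. ∎

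*Remark 1:* For $m=1$ and $r=N-K$, the same count restricted to the non-outliers gives (1). Smaller values of $r$ let the largest inputs control the error.

Define the *price* of an estimator as the supremum of $\mathcal E_K(\hat W)/\mathcal E_K^*$ over all $m$, all inputs with $N$ samples, and all $K$ with $\mathcal E_K^*<\infty$. The same estimator must serve every $K$. Let $\Gamma_N(\lambda)$ be the infimum of the MKRSL price over bandwidths that depend only on $N$, $\lambda$ and $\varepsilon$. Put
$$S_N(\lambda)=\sqrt{\frac{G(N/(N+1))}{G(1/(N+1))}},\qquad \sigma_N=\frac{\varepsilon}{\sqrt{2G(1/(N+1))}}.$$

*Theorem 2:* Let $N\ge3$.

(a) For every $\lambda\ge0$, every $m$, all inputs and every $K<N$,
$$\mathcal E_K(\lambda,\sigma_N)\le\big(1+S_N(\lambda)\big)\frac{\varepsilon}{q_{2K}}\le\big(1+S_N(\lambda)\big)\mathcal E_K^*.$$

(b) As $N\to\infty$, uniformly in $\lambda\ge0$,
$$\Gamma_N(\lambda)=\big(1-O(1/\log N)\big)\big(1+S_N(\lambda)\big).$$

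(c) Every estimator has price at least $2$. For fixed $N$, $\Gamma_N(\lambda)\to2$ as $\lambda\to\infty$.

*Proof:* See Appendix A.

*Remark 2:* By (a), with bandwidth $\sigma_N$ the MKRSL has finite worst-case error whenever any estimator does. By (c), its price approaches the smallest price of any estimator. In that limit the loss becomes the count of violated bounds [9].

### B. Random Inputs

Theorem 2 guards against every input. For typical FIR inputs, $\lambda$ need not grow with $N$. We make two assumptions.

*Assumption 1:* $X(i)=[x(i-m+1),\dots,x(i)]^T$, where the $x(i)$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one.

*Assumption 2:* The pair $(N,m)$ runs through a sequence with $N/(m\log2m)\to\infty$. Fixed $m$ is allowed.

Probabilities refer to the input, and "w.h.p." means with probability tending to one along this sequence. The noise may depend on the whole input. Define
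$$Q_m(p)=\inf_{\|u\|=1}\inf\{t\ge0:\Pr(|u^TX(1)|>t)\le p\},$$
so that $Q_m(p)=\infty$ for $p<0$.

*Lemma 1:* Under Assumptions 1 and 2, consider the Prokhorov distance between the empirical law of $u^TX(1),\dots,u^TX(N)$ and the law of $u^TX(1)$. Its supremum over unit vectors $u$ tends to zero in probability.

*Proof:* See Appendix B.

Such uniform laws are well known for independent input vectors; see [12]. Here consecutive vectors share all but one entry. Applying Lemma 1 to the sets $\{|y|>t\}$ shows that for each $\delta>0$, w.h.p.,
$$Q_m(k/N+\delta)-\delta\le q_k\le Q_m(k/N-\delta)+\delta\quad\text{for all }k.\tag{4}$$

*Theorem 3:* For each $\delta\in(0,1)$ there is $\lambda_0$, depending only on $\delta$, with the following property. Let $\lambda\ge\lambda_0$ and $\sigma=\varepsilon/\sqrt{2G(\delta/8)}$. Under Assumptions 1 and 2, w.h.p., simultaneously for all $K<N$,
$$\frac{\varepsilon}{Q_m(2K/N-\delta)+\delta}\le\mathcal E_K^*\le\mathcal E_K(\lambda,\sigma)\le\frac{(2+\delta)\varepsilon}{[Q_m(2K/N+\delta)-\delta]_+}.$$

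*Proof:* Property 3 and (4) give the lower bound. We have $\ell(\varepsilon)=\delta/8$. By Property 1, $\tau=\ell^{-1}(1-\delta/8)\le(1+\delta)\varepsilon$ once $\lambda$ is large. Theorem 1 applies with $r=\lceil(K+N\delta/8)/(1-\delta/8)\rceil$, and $K+r-1\le2K+\delta N/2$. Now use (4) with $\delta/2$. ∎

*Remark 3:* Let $K=\lfloor\alpha N\rfloor$ with $0<\alpha<1/2$, and let $\Phi$ be the standard normal distribution function. For Gaussian input, $Q_m(p)=\Phi^{-1}(1-p/2)$. The upper bound then approaches
$$2\varepsilon/\Phi^{-1}(1-\alpha)$$
as $\delta\to0$, whatever the filter length. In contrast, the worst case of (1) over outlier positions is at least of order $N\varepsilon$, because $\min_i|x(i)|$ is of order $1/N$.

*Remark 4:* Let $p_*$ be the largest atom of the input law. If $\|u\|_\infty\ge\sqrt t$, conditioning on the other coordinates gives $\Pr(|u^TX(1)|\le t)\le\sup_a\Pr(|x(1)-a|\le\sqrt t)$, which tends to $p_*$ as $t\to0$. Otherwise the Berry–Esseen inequality bounds this probability by $O(\sqrt t)$. Hence $\inf_mQ_m(p)>0$ for $p<1-p_*$.

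With $\delta$ small, Theorem 3 therefore gives an error $O(\varepsilon)$, uniformly in $m$, for every $\alpha<(1-p_*)/2$. This threshold is $1/2$ for continuous inputs and $1/4$ for symmetric binary inputs. By Property 3, no estimator exceeds the first, or the second when $m\ge2$. For the binary case, take $u\propto[1,-1,0,\dots,0]^T$, whose output vanishes about half the time.

### C. Exact Constants for Gaussian Inputs

In this subsection Assumptions 1 and 2 hold, the input is Gaussian, and $K=\lfloor\alpha N\rfloor$. We write $Y\simeq y$ if, for each $\eta>0$ and each fixed value of the indicated parameter close enough to its limit, $|Y/y-1|\le\eta$ w.h.p. Thus $N\to\infty$ is taken first.

*Theorem 4:* (a) Fix $\sigma>0$ and $\gamma\in(0,\infty]$, and let $\alpha=e^{-\gamma\lambda}$. As $\lambda\to\infty$,
$$\mathcal E_K(\lambda,\sigma)\simeq\frac{\Xi}{\sqrt\lambda},\qquad \Xi=\inf_{\tau>0}\frac{\varepsilon+\tau}{\sqrt{2\,[\min\{\gamma,\kappa(\varepsilon)\}-\kappa(\tau)]_+}}.\tag{5}$$

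(b) There is a universal $c>0$ such that, for each fixed $\lambda\ge0$, w.h.p.,
$$\inf_{\sigma>0}\mathcal E_0(\lambda,\sigma)\ge\frac{c\,\varepsilon}{\sqrt{1+\lambda}}.$$

*Proof:* See Appendix C.

The next theorem gives the corresponding limits for arbitrary estimators.

*Theorem 5:* Let $z_\alpha=\sqrt{2\log(1/\alpha)}$.

(a) As $\alpha\to0$, $\mathcal E_K^*\simeq\sqrt{2m/(m+1)}\;\varepsilon/z_\alpha$.

(b) Suppose that a sequence of estimators, not depending on $\alpha$, satisfies $\mathcal E_K(\hat W)\le A\varepsilon/z_\alpha$ w.h.p. for every sufficiently small $\alpha>0$. Then $A\ge2$. The MKRSL with bandwidth $\sigma_N$, and with $\lambda$ growing so that $S_N(\lambda)\to1$, has this property for every $A>2$.

*Proof:* By (4), $q_k\to\Phi^{-1}(1-p/2)$ in probability if $k/N\to p\in(0,1)$. Also $\Phi^{-1}(1-c\alpha)\sim z_\alpha$ for fixed $c>0$. Property 3 and Theorem 2(a) then give both upper bounds.

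For the lower bound in (a), fix $k$ and let $k'=\min(k,m)$. Take a regular simplex in $\mathbb R^m$ with $k'+1$ vertices and edge length $D$, where $(k+1)^2\Pr(D|x(1)|>2\varepsilon)=\alpha$. Then $D\sim2\varepsilon/z_\alpha$. There are fewer than $(k+1)^2/2$ edges. By Lemma 1, w.h.p. the outputs of all vertices lie in an interval of length $2\varepsilon$ on all but at most $K$ samples.

On those samples let $d(i)$ be the midpoint of that interval. Every vertex explains these data with at most $K$ outliers. So $\mathcal E_K^*$ is at least the circumradius $D\sqrt{k'/(2k'+2)}$, and $k$ can be taken arbitrarily large.

For (b), Property 2 gives
$$\frac A{z_\alpha}+\frac A{z_{\alpha'}}\ge\frac{2}{\Phi^{-1}(1-(\alpha+\alpha')/2)}.$$
Let $\alpha'\to0$ and then $\alpha\to0$. ∎

*Remark 5:* The minimax error tends to zero with $\alpha$. By Theorem 4(b), the worst-case MCC error stays above $c\varepsilon$ for every bandwidth, even without outliers. The advantage of the KRSL is therefore unbounded also for Gaussian inputs. A related logarithmic gain from large inputs, for Gaussian noise and independent regressors, appears in [13].

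## IV. CHOICE OF THE PARAMETERS

### A. The Risk-Sensitive Parameter

Appendix A shows that $G(N/(N+1))=\log(N(1+\lambda))+O(1)$. Evaluating $G(1/(N+1))$ from (2) and applying Theorem 2(b) gives Table I.

**Table I. Price of the MKRSL as $N\to\infty$**

| $\lambda$ | Asymptotic value of $\Gamma_N(\lambda)$ |
|---|---|
| $0$ (MCC) | $\sqrt{N\log N}$ |
| fixed, positive | $\sqrt{\lambda N\log N/(e^\lambda-1)}$ |
| $a\log N$, $0<a<1$ | $\sqrt a\,N^{(1-a)/2}\log N$ |
| $a\log N$, $a>1$ | $\sqrt{\log N/\log a}$ |
| $N^b$, $b>0$ | $1+\sqrt{1+1/b}$ |
| $\log\lambda/\log N\to\infty$ | $2$ |

### B. The Kernel Bandwidth

For arbitrary inputs, $\sigma_N$ minimizes the price asymptotically. For Gaussian inputs, (5) identifies the best fixed bandwidth. With $z=\kappa(\varepsilon)$ and $\tau=s\varepsilon$, one minimizes
$$\frac{(1+s)^2}{[\min\{\gamma,z\}-z^{s^2}]_+}.$$
For $\gamma\ge0.62$, numerical minimization gives $s\approx1.93$ and $z\approx0.617$. This corresponds to $\sigma\approx1.02\,\varepsilon$ and $\Xi\approx3.08\,\varepsilon$.

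## V. CONCLUSION

For bounded noise with outliers, we extended the robustness bound of [1] to any filter length and determined the asymptotic price of the MKRSL relative to the minimax error. As $\lambda\to\infty$ this price tends to $2$, the best value possible without knowing the number of outliers. For Gaussian FIR inputs and rare outliers we also obtained exact leading constants. The results need the noise bound $\varepsilon$ and concern global minimizers. They do not show that a gradient algorithm finds those minimizers.

## APPENDIX A: PROOF OF THEOREM 2

(a) With $\sigma=\sigma_N$ and $\tau=S_N(\lambda)\varepsilon$, we have $\ell(\varepsilon)=1/(N+1)$ and $\ell(\tau)=N/(N+1)$. Thus $(K+1)\ell(\tau)=K+(N-K)\ell(\varepsilon)$. Apply Theorem 1 with $r=K+1$, and then Property 3.

(b) Only the lower bound remains. Take $m=1$, so that $\mathcal E_K^*=\varepsilon/q_{2K}$, and take $W_0=0$. Let $A$ be large.

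Suppose first that $(N-1)\ell(\varepsilon)>1$. Let $X(1)=A$ and $d(1)=0$, and let $X(i)=1$ and $d(i)=\varepsilon$ for $i>1$. There are no outliers, and $J(\varepsilon)<1$. For some $\eta>0$ independent of $A$, every $|W|\le\eta$ has $J(W)\ge(N-1)\ell(\varepsilon-\eta)>1$. The error is thus at least $\eta$, whereas $\mathcal E_0^*=\varepsilon/A$. So a finite price requires $\varepsilon\le\ell^{-1}(1/(N-1))$.

Next let $K=\lceil N/2\rceil-1$, and choose $\tau>0$ with $\ell(\tau)<K/(K+1)$. Take $K$ samples with $(X,d)=(A,A(\varepsilon+\tau))$ and $K+1$ samples with $(X,d)=(1,\varepsilon)$. Any remaining sample is $(0,0)$. Then $\mathcal E_K^*=\varepsilon$ and $J(\varepsilon+\tau)=(K+1)\ell(\tau)<K$. For $W\le\varepsilon+\tau-\eta$, we have $J(W)\ge K\ell(A\eta)$, which tends to $K$ as $A\to\infty$. Hence the price is at least $1+\tau/\varepsilon$. Since $K/(K+1)\ge1-2/N$,
$$\Gamma_N(\lambda)\ge1+\sqrt{\frac{G(1-2/N)}{G(1/(N-1))}}.\tag{6}$$

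We compare (6) with $1+S_N(\lambda)$. Put $c_\lambda=(1-e^{-\lambda})/\lambda$ and $c_0=1$, so that $1\le(1+\lambda)c_\lambda\le2$. For $0<y\le1/2$,
$$1-F(1-y)=-\lambda^{-1}\log\big(1-y(1-e^{-\lambda})\big)\in[c_\lambda y,\,2c_\lambda y].$$
Both numerators are therefore $\log(N(1+\lambda))+O(1)$.

For the denominators, we claim that $zG'(z)\le3G(z)$ for $z\le1/2$.

- If $F(z)\le1/2$, concavity of $F$ gives $zG'=zF'/(1-F)\le2F\le2G$.
- If $F(z)>1/2$, then $G\ge\log2$. Since $zF'(z)$ is increasing, $1-F(z)=\int_z^1F'\ge zF'(z)\log2$. Hence $zG'\le1/\log2\le3G$.

It follows that $G(1/(N-1))\le\big(\frac{N+1}{N-1}\big)^3G(1/(N+1))$. This proves (b).

(c) Take $m=1$, $X(1)=A>1$ and all other inputs equal to $1$. Then $q_0=A$ and $q_1=q_2=1$. By Properties 2 and 3, an estimator of price $\Gamma$ satisfies $\Gamma(\varepsilon/A+\varepsilon)\ge2\varepsilon$. Letting $A\to\infty$ gives $\Gamma\ge2$. Finally, $S_N(\lambda)\to1$ by Property 1. ∎

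## APPENDIX B: PROOF OF LEMMA 1

Write $j=\sqrt{-1}$ and
$$D_x(w)=\frac1N\sum_{i=1}^Ne^{jw^TX(i)}-\mathbf E\,e^{jw^TX(1)}.$$
We prove that for each $T<\infty$,
$$\mathbf E\sup_{\|w\|\le T}|D_x(w)|\to0.\tag{7}$$
This suffices, because laws with second moment at most one form a compact set. Indeed, Lévy's continuity theorem and a subsequence argument give the following for each $\delta>0$. There are $T,\eta>0$ such that any law whose characteristic function is within $\eta$ of that of a member of this set on $[-T,T]$ is within Prokhorov distance $\delta$ of that member.

*Step 1: Frequency bands.* We use the usual circulant embedding, as in [11]. Let $n=N+m-1$, and collect the input samples in $x\in\mathbb R^n$. For a unit vector $u$, let $C_u$ be the circulant matrix with first row $[u^T,0,\dots,0]$. The first $N$ entries of $C_ux$ are the $u^TX(i)$. The Fourier multiplier $U(\theta)=\sum_{k=0}^{m-1}u_ke^{jk\theta}$ of $C_u$ satisfies
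$$|U|^2\le m,\qquad\int_0^\pi|U|^2=\pi,\qquad\int_0^\pi|U'|^2\le\pi m^2.$$

Fix an integer $L\ge1$, and split $(0,\pi)$ into $B=Lm$ intervals $I_b$ of equal length. Let $P_b$ project $\mathbb R^n$ onto the Fourier frequencies in $\pm I_b$. Its rank is at most $n/B+2$. Let $P_0$, of rank at most $2$, project onto the frequencies $0$ and $\pi$. For $a\in\mathbb C$, let $M_b(a)$ be the real circulant matrix with multiplier $a$ on $I_b$, $\bar a$ on $-I_b$, and zero elsewhere. Then $M_b(a)M_b(a)^T=M_b(a)^TM_b(a)=|a|^2P_b$.

Let $a_b$ be the mean of $U$ on $I_b$, with real and imaginary parts rounded toward zero to multiples of $1/L$. It has at most $V=(2L\sqrt m+1)^2$ possible values. By the Cauchy–Schwarz inequality,
$$\sum_b|a_b|^2\le B,\qquad\sum_b\sup_{I_b}|U-a_b|^2\le\frac{2\pi}B\int_0^\pi|U'|^2+\frac{4B}{L^2}\le\frac{24B}{L^2}.\tag{8}$$
Put $A_u=\sum_bM_b(a_b)$ and $Y=\max_{b\ge1}\|P_bx\|^2$. Then
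$$\|(C_u-A_u)x\|^2\le m\|P_0x\|^2+24BY/L^2,\qquad\|A_ux\|^2\le BY.$$

Suppose that $x$ has i.i.d. centered sub-Gaussian entries of variance $s^2$. For a projection $P$ of rank $k$, the Hanson–Wright inequality [14] gives
$$\Pr\big(\|Px\|^2>s^2k+t\big)\le2\exp\big(-c\min\{t^2/k,t\}\big),$$
where $c>0$ depends only on the law of the entries. A union bound and Assumption 2 give $\mathbf EY\le(s^2+o(1))n/B$. Therefore
$$\limsup\mathbf E\sup_u\frac{\|(C_u-A_u)x\|^2}n\le\frac{24s^2}{L^2},\qquad\limsup\mathbf E\sup_u\frac{\|C_ux\|^2}n\le s^2.\tag{9}$$
The second bound uses the triangle inequality and $L\to\infty$.

*Step 2: A coupling for Gaussian input.* Let $x$ be standard Gaussian, and let $u=u(x)$ be any measurable unit vector. We control the effect of this selection by the information it reveals, an idea used in [16], and reveal the strongest bands first.

Order the bands as $b_1,\dots,b_B$ so that $w_s=|a_{b_s}|^2$ is nonincreasing, breaking ties by index. Put $Z_s=(b_s,a_{b_s})$ and $\xi_s=P_{b_s}x$. Reveal $Z_1,\xi_1,Z_2,\xi_2,\dots$ in turn, and let $\mathcal F_s$ be the history up to and including $Z_s$. Define:

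- $p_s$, the conditional probability of the observed $Z_s$ given the earlier history;
- $f_s$, the conditional density of $\xi_s$ given $\mathcal F_s$, evaluated at $\xi_s$ and taken relative to the standard Gaussian law on the range of $P_{b_s}$.

For fixed labels, the projections of $x$ onto the named bands are independent standard Gaussian vectors. So the joint density of $(Z_r,\xi_r)_{r\le s}$, relative to counting and Gaussian measures, is the conditional probability of those labels given those projections. In particular $f_s$ exists, and
$$\prod_{r\le s}p_rf_r\le1\quad\text{for every }s.$$
Since the $w_s$ are nonnegative and nonincreasing, summation by parts and (8) give
$$\sum_sw_s\log f_s\le\sum_sw_s\log\frac1{p_s}\le B\log\sum_s\frac1{p_s}.$$
Each $Z_s$ has at most $BV$ values, so $\mathbf E[1/p_s]\le BV$. By Jensen's inequality,
$$\mathbf E\sum_sw_s\log f_s\le B\log(B^2V)=o(n).\tag{10}$$

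Talagrand's inequality [15] states the following in dimension one. If $\xi$ has a density and distribution function $H$, then $\mathbf E(\xi-\Phi^{-1}(H(\xi)))^2$ is at most twice the relative entropy of its law with respect to $N(0,1)$. Apply this conditionally to the successive coordinates of $\xi_s$ in a fixed orthonormal basis of its band, and use the chain rule. We obtain a vector $\zeta_s$, determined by $\mathcal F_s$ and $\xi_s$, which is standard Gaussian on the band given $\mathcal F_s$ and satisfies
$$\mathbf E\big[\|\xi_s-\zeta_s\|^2\mid\mathcal F_s\big]\le2\,\mathbf E[\log f_s\mid\mathcal F_s].$$
Put $y=\sum_sM_{b_s}(a_{b_s})\zeta_s$. The bands are orthogonal and $w_s$ is $\mathcal F_s$-measurable, so (10) yields
$$\mathbf E\|A_ux-y\|^2=\mathbf E\sum_sw_s\|\xi_s-\zeta_s\|^2=o(n).\tag{11}$$

*Step 3: Proof of (7) for Gaussian input.* Let $R=\sum_sw_sP_{b_s}=A_uA_u^T$. Given $\mathcal F_s$, the $s$-th term of $y$ is centered Gaussian with covariance $w_sP_{b_s}$. Successive conditioning gives, for each deterministic $h\in\mathbb R^n$,
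$$\mathbf E\exp\big(jh^Ty+h^TRh/2\big)=1.$$
Consequently, if $|h^TRh-\|h\|^2|\le\eta$ almost surely, then
$$\big|\mathbf Ee^{jh^Ty}-e^{-\|h\|^2/2}\big|\le e^{\eta/2}-1.\tag{12}$$

By (8) and Parseval's identity, each row of $A_u-C_u$ has norm at most $5/L$ for large $N$. The entries of $R$ are thus within $35/L$ of those of $C_uC_u^T$. The latter matrix has unit diagonal and vanishes at cyclic distance $m$ or more.

Fix $\omega\in\mathbb R$. Apply (12) to $\omega y_i$, and to $\omega(y_i-y_{i'})$ for pairs at cyclic distance at least $m$. The remaining pairs form a fraction at most $2m/n\to0$. Expanding the square gives
$$\limsup\mathbf E\Big|\frac1n\sum_ie^{j\omega y_i}-e^{-\omega^2/2}\Big|^2\le3\big(e^{70\omega^2/L}-1\big).$$
Replacing $y$ by $C_ux$ changes the average by at most $|\omega|\,\|C_ux-y\|/\sqrt n$. Dropping the last $m-1$ entries changes it by $O(m/n)$. Use (9) and (11), and let $L\to\infty$. We obtain $\mathbf E|D_x(\omega u(x))|\to0$.

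Choosing $u(x)$ as a near-maximizer from a countable dense set gives $\mathbf E\sup_u|D_x(\omega u)|\to0$. The function $D_x$ has Lipschitz constant at most $1+\sup_u\|C_ux\|/\sqrt N$, which is bounded in mean by (9). A finite grid of values of $\omega$ now gives (7).

*Step 4: Inputs with finitely many values.* Let $x(1)$ be centered and take $M\ge2$ values, each with positive probability. We couple it with a standard Gaussian variable $g(1)$. Given $x(1)=z$, let $g(1)$ have density
$$1+c\sum_{k=1}^{M-1}\big(z^k-\mathbf Ex(1)^k\big)h_k(t)$$
relative to $N(0,1)$. Here $h_1(t)=\sqrt{\pi/2}\,\operatorname{sign}t$, $h_k(t)=\cos kt-e^{-k^2/2}$ for $k\ge2$, and $c>0$ is small enough to make these densities positive. Then $g(1)$ is standard Gaussian and $\mathbf E[g(1)\mid x(1)]=c\,x(1)$.

The functions $1,h_1,\dots,h_{M-1}$ are linearly independent. By the Vandermonde determinant, so are the $M$ conditional laws, and hence their characteristic functions $\varphi_z$. We can therefore choose $s_1,\dots,s_M$ such that the vectors $(\varphi_z(s_l))_z$ form a basis of $\mathbb C^M$.

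The function $\theta\mapsto e^{j\theta z}-\varphi_z(\theta/c)$ and its derivative vanish at zero, and its second derivative is bounded. Expanding in the basis gives
$$e^{j\theta z}=\varphi_z(\theta/c)+\sum_l\beta_l(\theta)\varphi_z(s_l),\qquad|\beta_l(\theta)|\le C\theta^2.$$
Thus $e^{j\theta z}=\int\varphi_z\,d\nu_\theta$ for a complex measure $\nu_\theta$, not depending on $z$, with $\int(1+s^2)\,d|\nu_\theta|\le1+C'\theta^2$.

Take i.i.d. pairs $(x(i),g(i))$ with this law, and put $\nu_w=\nu_{w_1}\otimes\dots\otimes\nu_{w_m}$. The entries of each $X(i)$ are distinct samples, so
$$D_x(w)=\int\mathbf E[D_g(s)\mid x]\,d\nu_w(s).$$
Let $\Lambda=\sup_{s\in\mathbb R^m}|D_g(s)|/(1+\|s\|^2)$. Step 3 and $|D_g|\le2$ give $\mathbf E\Lambda\to0$. Since $1+\|s\|^2\le\prod_k(1+s_k^2)$,
$$|D_x(w)|\le e^{C'\|w\|^2}\,\mathbf E[\Lambda\mid x].$$
This proves (7) for such inputs.

*Step 5: General inputs.* Given small $\eta>0$, write $x(i)=x'(i)+x''(i)$. Here $x'(i)$ is the conditional mean of $x(i)$ given its cell in a finite partition of $\mathbb R$, chosen so that $\mathbf Ex''(i)^2\le\eta^2$. Both sequences are i.i.d., centered and sub-Gaussian. Applying (9) to $x''$ gives
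$$\limsup\mathbf E\sup_{\|w\|\le T}|D_x(w)-D_{x'}(w)|\le2T\eta.$$
Apply Step 4 to $x'$, and let $\eta\to0$. ∎

## APPENDIX C: PROOF OF THEOREM 4

Let $\operatorname{clip}$ denote projection onto $[-\varepsilon,\varepsilon]$, and let $g\sim N(0,1)$. In part (a), put $\mu=\min\{\gamma,\kappa(\varepsilon)\}$ and take $\lambda$ large.

*Upper bound in (a).* Fix $\tau$ with $\kappa(\tau)<\mu$, and put $p=e^{-\lambda(\mu-\kappa(\tau))}$. By (3),
$$\ell(\tau)\ge\tfrac12e^{-\lambda\kappa(\tau)},\qquad K+N\ell(\varepsilon)\le2Ne^{-\lambda\mu}.$$
Theorem 1 applies with $r=\lceil4pN\rceil$, and $K+r-1\le5pN$. By (4), $q_{\lfloor5pN\rfloor}\simeq\sqrt{2\lambda(\mu-\kappa(\tau))}$. Take the infimum over $\tau$.

*Lower bound in (a).* Fix $0<\eta<\rho<\Xi$. Let $W_1=[0,\dots,0,\rho/\sqrt\lambda]^T$ and $t(i)=W_1^TX(i)$. By (5), $\kappa(\tau)\ge\mu-(\varepsilon+\tau)^2/(2\Xi^2)$ for all $\tau>0$. Hence (3) gives
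$$T:=\mathbf E\,\ell\big((|t(1)|-\varepsilon)_+\big)\le e^{-\lambda\mu}\,\mathbf E\big[e^{\rho^2g^2/(2\Xi^2)};\,|g|>\varepsilon\sqrt\lambda/\rho\big]\le e^{-\lambda(\mu+2\nu)}$$
for some $\nu>0$ independent of $\lambda$. The last step uses $\rho<\Xi$. We construct data with an offset $b$ independent of $\lambda$.

- If $\kappa(\varepsilon)\le\gamma$, choose $b\in(0,\varepsilon)$ with $\kappa(b)\le\mu+\nu$. Put $\beta=1$, $I=\{1,\dots,N\}$ and $d(i)=\operatorname{clip}(t(i)+b)$.
- If $\kappa(\varepsilon)>\gamma$, choose $b>0$ with $\kappa(b)\le\nu$. Put $\beta=\alpha$ and $I=\{1,\dots,K\}$. Let $d(i)=t(i)+b$ on $I$, and $d(i)=\operatorname{clip}(t(i))$ elsewhere.

In both cases the data arise from $W_0=0$ with at most $K$ outliers, and $\beta\ell(b)\ge\frac12e^{-\lambda(\mu+\nu)}\ge2T$. The residual at $W_1$ has magnitude at most $\max\{b,(|t(i)|-\varepsilon)_+\}$ on $I$, and $(|t(i)|-\varepsilon)_+$ elsewhere. By the law of large numbers, $J(W_1)\le2\beta N\ell(b)$ w.h.p.

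Apply Lemma 1 to the samples in $I$, and note that $\Pr(g>1/2)>0.3$. W.h.p., every $W$ with $\|W-W_1\|\ge\eta/\sqrt\lambda$ has
$$(W_1-W)^TX(i)\ge\frac{\eta}{2\sqrt\lambda}$$
on at least $0.3|I|$ of these samples. For large $\lambda$, clipping affects at most $0.01|I|$ samples of $I$ w.h.p. Therefore
$$J(W)\ge\frac{\beta N}4\,\ell\Big(b+\frac\eta{2\sqrt\lambda}\Big).$$
Since $\kappa'(b)<0$, (3) shows that $\ell(b+\eta/(2\sqrt\lambda))/\ell(b)\to\infty$. Thus $J(W)>J(W_1)$, and every minimizer has norm at least $(\rho-\eta)/\sqrt\lambda$. Let $\rho\to\Xi$ and $\eta\to0$.

*Part (b).* Choose $A=C\sqrt{1+\lambda}\ge2$, with a universal $C$, so that $\mathbf E[g^2;|g|>A]\le e^{-\lambda}/64$. Put
$$W_1=[0,\dots,0,\varepsilon/A]^T,\qquad d(i)=\operatorname{clip}(W_1^TX(i)),\qquad h=\frac{\varepsilon}{4A}.$$
These data arise from $W_0=0$ without outliers. By (3) and the law of large numbers, w.h.p.,
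$$J(W_1)\le\sum_{|x(i)|>A}\ell\big(4h|x(i)|\big)\le16e^\lambda\ell(h)\sum_{|x(i)|>A}x(i)^2<\frac N2\ell(h).$$

Every $W$ with $\|W\|\le2h$ has $\|W-W_1\|\ge2h$. By Lemma 1, w.h.p. each such $W$ has $|(W_1-W)^TX(i)|\ge h$ on at least $0.6N$ samples, while fewer than $0.1N$ samples are clipped. Hence $J(W)\ge N\ell(h)/2>J(W_1)$. Neither the data nor these events depend on $\sigma$, so for every bandwidth all minimizers have norm above $\varepsilon/(2A)$. ∎

## REFERENCES

[1] B. Chen, L. Xing, B. Xu, H. Zhao, N. Zheng, and J. C. Príncipe, "Kernel risk-sensitive loss: Definition, properties and application to robust adaptive filtering," *IEEE Trans. Signal Process.*, vol. 65, 2017; arXiv:1608.00441.

[2] W. Liu, P. P. Pokharel, and J. C. Príncipe, "Correntropy: Properties and applications in non-Gaussian signal processing," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[3] B. Chen, L. Xing, H. Zhao, B. Xu, and J. C. Príncipe, "Robustness of maximum correntropy estimation against large outliers," arXiv:1703.08065.

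[4] S. Li et al., "Multi-kernel correntropy regression: Robustness, optimality, and application on magnetometer calibration," arXiv:2304.06558.

[5] L. Bako, "Robustness analysis of a maximum correntropy framework for linear regression," *Automatica*, vol. 87, 2018; arXiv:1703.04829.

[6] I. Mizera and C. H. Müller, "Breakdown points and variation exponents of robust M-estimators in linear models," *Ann. Statist.*, vol. 27, 1999.

[7] J. R. Berrendero, B. V. M. Mendes, and D. E. Tyler, "On the maximum bias functions of MM-estimates and constrained M-estimates of regression," *Ann. Statist.*, vol. 35, 2007.

[8] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, vol. 27, 1991.

[9] F. Lauer, "Global optimization for low-dimensional switching linear regression and bounded-error estimation," arXiv:1707.05533.

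[10] W. Xu, E.-W. Bai, and M. Cho, "Toeplitz matrix based sparse error correction in system identification: Outliers and random noises," arXiv:1212.0877.

[11] A. Onatski and V. Kargin, "The smallest singular value of large random rectangular Toeplitz and circulant matrices," arXiv:2412.17091.

[12] D. Bartl and S. Mendelson, "A uniform Dvoretzky–Kiefer–Wolfowitz inequality," arXiv:2312.06442.

[13] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie, "Robust regression with adaptive contamination in response: Optimal rates and computational barriers," arXiv:2604.04228.

[14] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[15] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[16] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.
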